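# GREEDY PREFERENCE ELICITATION BY COMPLETING THE SQUARE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An active learner with a small budget must choose which comparisons to send to a labeler who may abstain. Anonymous (2026) show that greedy selection achieves a $1-e^{-\gamma}$ fraction of the best expected reduction in posterior variance, with $\gamma$ independent of the budget. Their proof passes through seven lemmas, the Woodbury and Sherman-Morrison identities, and a theorem on approximately submodular functions. We give a short, self-contained proof with the same constant. Completing a square expresses the objective as the expected minimum of a quadratic, to which each query adds one squared term. Substituting the current minimizer shows that a batch gains at most the sum of its new terms. Cauchy-Schwarz shows that a single query gains at least $\gamma$ times its own term. These two inequalities give the greedy recurrence directly. The proof never updates or compares matrix inverses, and it allows arbitrarily dependent abstentions.

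## 1 INTRODUCTION

Learning a reward from preferences requires deciding which comparisons are worth their cost. Under a Gaussian belief over the reward weights, this is a problem of Bayesian experimental design. Anonymous (2026) value a batch of comparisons by the variance it removes, averaged over the labeler's abstentions. Their only theorem, Theorem B.1, says that building the batch greedily is near-optimal. The objective is not submodular, so a proof has to relate the gain of a whole batch to the gains of its members. This takes two estimates.

**Bounding a batch: substitution.** The usual upper bound computes the new covariance by the Woodbury identity and then estimates an inverse Gram matrix. We write the objective as a minimum, so that evaluating at any point gives an upper bound. The current minimizer is a good enough point.

**Bounding one query: Cauchy-Schwarz.** The usual lower bound computes the marginal gain by the Sherman-Morrison identity. In our formulation, a query adds a penalty, and the minimizer can reduce that penalty only by moving, at a quadratic cost. Cauchy-Schwarz shows that the total cost is at least a $\gamma$ fraction of the original penalty.

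**Contributions and results.** We give (i) a proof of the full guarantee from these two estimates, with no appeal to submodularity theory; (ii) by the same proof, the guarantee for dependent abstentions. The constant and the closing recurrence are known, and our contribution is the shorter route to them. Section 3 gives the statements, and Appendix A proves them in about half a page.

### 1.1 Related Work

The greedy recurrence is due to Nemhauser et al. (1978), and Das & Kempe (2011) extend it through the submodularity ratio. Bian et al. (2017) and Chamon & Ribeiro (2017) obtain greedy guarantees for Bayesian A-optimal design. The closest earlier result is that of Harshaw et al. (2019), who use the matrix inversion lemma to prove a ratio of the present form without abstentions. Borsos et al. (2020) carry that argument over to predictive variance. Mussmann (2026) proves the analogous ratio for the reciprocal of the risk, using a trace Cauchy-Schwarz inequality and Sherman-Morrison. Jain et al. (2026) bound the ratio for coordinate measurements through the smallest eigenvalue of a conditional correlation matrix.

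Our tools also have precedents. The variational formula for an inverse quadratic form is standard (Boyd & Vandenberghe, 2004, Section 3.3). Comparing strongly convex problems that differ in one term is familiar from algorithmic stability (Bousquet & Elisseeff, 2002). Elenberg et al. (2018) derive weak submodularity from curvature bounds in feature selection. Sivasubramanian et al. (2021) substitute minimizers to bound the marginal gains of a training loss, obtaining approximate submodularity under large regularization. Fixing all failures in advance is the usual device in stochastic selection (Golovin & Krause, 2011).

## 2 PROBLEM SETTING

We use the model of Anonymous (2026). Each pair $i$ in a pool $\mathcal C=\{1,\dots,n\}$ has a contrast $z_i\in\mathbb R^d$ and a fixed label variance $c_i\in[0,1/4]$. Put $\zeta_i=\sqrt{c_i}\,z_i$. The covariance at the start of the round satisfies $\Sigma_w^{-1}\succeq\lambda I$ with $\lambda>0$. The centered segment features $\widetilde\varphi_1,\dots,\widetilde\varphi_{2n}$ have second moment $M=\frac1{2n}\sum_j\widetilde\varphi_j\widetilde\varphi_j^\top$, which may be singular.

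Draw in advance the set of pairs that the labeler would answer. Let $v_i=\zeta_i$ for these pairs and $v_i=0$ for the others. The original model includes each pair independently with its own probability, and we allow any joint distribution. Querying $\mathcal T\subseteq\mathcal C$ produces the random precision matrix

$$A_{\mathcal T}=\Sigma_w^{-1}+\sum_{i\in\mathcal T}v_iv_i^\top\succeq\lambda I .$$

The objective and the expected variance reduction are

$$f_{\rm ans}(\mathcal T)=-\mathbb E\operatorname{tr}\big(A_{\mathcal T}^{-1}M\big),\qquad g_{\rm ans}(\mathcal T)=f_{\rm ans}(\mathcal T)-f_{\rm ans}(\emptyset).$$

Fix a budget $1\le b\le n$, since a larger budget poses the same problem as $b=n$. Let $\mathcal T^\star$ maximize $g_{\rm ans}$ over sets of size at most $b$. *Greedy selection* starts from $\mathcal S_0=\emptyset$ and forms $\mathcal S_{t+1}$ by adding a pair $i\notin\mathcal S_t$ that maximizes $g_{\rm ans}(\mathcal S_t\cup\{i\})$, with arbitrary tie-breaking. Finally, set

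$$\gamma=\frac{1}{1+\max_i\|z_i\|^2/(4\lambda)},\qquad\text{so that}\qquad 1+\frac{\|v_i\|^2}{\lambda}\le\frac1\gamma\quad\text{for all } i. \tag{1}$$

As in the original theorem, greedy selection uses the exact batch objective, with frozen $c_i$ and uninformative abstentions. The heuristic sequential rule in the experiments of Anonymous (2026) lies outside both their theorem and ours.

## 3 METHODOLOGY

### 3.1 POSTERIOR VARIANCE VIA MINIMIZATION

Draw $\varphi$ uniformly from $\widetilde\varphi_1,\dots,\widetilde\varphi_{2n}$, independently of the answers. Define

$$Q_{\mathcal T}(y)=y^\top\Sigma_w^{-1}y-2\varphi^\top y+\sum_{i\in\mathcal T}(v_i^\top y)^2,\qquad m(\mathcal T)=\min_{y\in\mathbb R^d}Q_{\mathcal T}(y).$$

Completing the square around $x_{\mathcal T}=A_{\mathcal T}^{-1}\varphi$ gives

$$Q_{\mathcal T}(y)=(y-x_{\mathcal T})^\top A_{\mathcal T}\,(y-x_{\mathcal T})-\varphi^\top A_{\mathcal T}^{-1}\varphi. \tag{2}$$

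Thus $x_{\mathcal T}$ is the minimizer and $m(\mathcal T)=-\varphi^\top A_{\mathcal T}^{-1}\varphi$. Since $\varphi$ is independent of $A_{\mathcal T}$ and $\mathbb E[\varphi\varphi^\top]=M$,

$$f_{\rm ans}(\mathcal T)=\mathbb E\,m(\mathcal T). \tag{3}$$

**Lemma 3.1 (Batch and single gains).** *Fix any realization of $\varphi$ and the answers. Let $\mathcal S,\mathcal T\subseteq\mathcal C$ and $x=x_{\mathcal S}$. Then*

$$m(\mathcal T)-m(\mathcal S)\le\sum_{i\in\mathcal T\setminus\mathcal S}(v_i^\top x)^2, \tag{4}$$

$$m(\mathcal S\cup\{i\})-m(\mathcal S)\ge\gamma\,(v_i^\top x)^2\qquad\text{for every } i\notin\mathcal S. \tag{5}$$

The sets in Eq. (4) need not be nested, so the optimal batch can be compared with the current one directly. Both bounds hold for every realization, so averaging over targets and abstentions takes a single expectation.

### 3.2 GREEDY GUARANTEE

By Lemma 3.1, each greedy step closes at least a $\gamma/b$ fraction of the remaining gap. This gives Theorem B.1 of Anonymous (2026).

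**Theorem 3.1 (Greedy guarantee).** *For any joint distribution of the answers,*

$$g_{\rm ans}(\mathcal S_b)\ \ge\ \Big(1-\big(1-\tfrac{\gamma}{b}\big)^b\Big)\,g_{\rm ans}(\mathcal T^\star)\ \ge\ \big(1-e^{-\gamma}\big)\,g_{\rm ans}(\mathcal T^\star).$$

## 4 COMPARISON WITH EARLIER PROOFS

Table 1 lists what the closest proofs use. Each compares batch and single gains with the same first-order quantity, which in our notation is $(v_i^\top x)^2$ aggregated over targets. The earlier proofs reach it by calculating with inverse matrices. Here it is the value of the added term at the current minimizer.

Table 1: Ingredients of the closest proofs.

| Proof | Batch gain | Single gain | Abstentions |
|---|---|---|---|
| Harshaw et al. (2019) | Woodbury | Sherman-Morrison | Not treated |
| Mussmann (2026), for reciprocal risk | Trace Cauchy-Schwarz with matrix square roots | Sherman-Morrison, monotonicity of the inverse | Not treated |
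| Anonymous (2026) | Woodbury, rescaled Gram matrix | Sherman-Morrison, monotonicity of the inverse | Two lemmas, using independence |
| This paper | Substitution of one point | Cauchy-Schwarz for two vectors | Linearity of expectation |

The original proof also uses a lemma on conic combinations, a normalization lemma, and the theorem of Das & Kempe (2011). We need neither lemma, and Appendix A.2 derives the recurrence in full.

## 5 CONCLUSION

Negative posterior variance is the minimum of a quadratic to which each answered query adds a square. From this description, the greedy guarantee follows by one substitution, one use of Cauchy-Schwarz, and the classical recurrence. The constant is unchanged, and the abstentions need not be independent.

## REFERENCES

Anonymous. Critic-grounded online fine-tuning with active preference elicitation. Under review at ICLR 2027, 2026.

Andrew An Bian, Joachim M. Buhmann, Andreas Krause, and Sebastian Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. In *ICML*, 2017.

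Zalán Borsos, Mojmír Mutný, and Andreas Krause. Coresets via bilevel optimization for continual learning and streaming. In *NeurIPS*, 2020. arXiv:2006.03875.

Olivier Bousquet and André Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

Stephen Boyd and Lieven Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

Luiz F. O. Chamon and Alejandro Ribeiro. Approximate supermodularity bounds for experimental design. In *NeurIPS*, 2017.

Abhimanyu Das and David Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, 2011.

Ethan R. Elenberg, Rajiv Khanna, Alexandros G. Dimakis, and Sahand Negahban. Restricted strong convexity implies weak submodularity. *Annals of Statistics*, 46(6B), 2018.

Daniel Golovin and Andreas Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 42:427–486, 2011.

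Christopher Harshaw, Moran Feldman, Justin Ward, and Amin Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In *ICML*, 2019. arXiv:1904.09354.

Sehej Jain, Agastya Seth, and Yash Tomar. Signed precision graphs and diminishing returns of Gaussian measurements. arXiv:2612.10331, 2026.

Stephen Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.

George L. Nemhauser, Laurence A. Wolsey, and Marshall L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14:265–294, 1978.

Durga Sivasubramanian, Rishabh Iyer, Ganesh Ramakrishnan, and Abir De. Training data subset selection for regression with controlled generalization error. In *ICML*, 2021. arXiv:2106.12491.

## A MISSING PROOFS

### A.1 PROOF OF LEMMA 3.1

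*Proof.* Substitute $x$ into $Q_{\mathcal T}$ and drop the nonpositive terms indexed by $\mathcal S\setminus\mathcal T$:

$$m(\mathcal T)-m(\mathcal S)\le Q_{\mathcal T}(x)-Q_{\mathcal S}(x)\le\sum_{i\in\mathcal T\setminus\mathcal S}(v_i^\top x)^2 .$$

This is Eq. (4). For Eq. (5), let $y$ minimize $Q_{\mathcal S\cup\{i\}}$. By Eq. (2) and $A_{\mathcal S}\succeq\lambda I$,

$$m(\mathcal S\cup\{i\})-m(\mathcal S)=Q_{\mathcal S}(y)-Q_{\mathcal S}(x)+(v_i^\top y)^2\ \ge\ \lambda\|x-y\|^2+(v_i^\top y)^2 .$$

The vectors $\big(\sqrt\lambda\,(x-y),\ v_i^\top y\big)$ and $\big(v_i/\sqrt\lambda,\ 1\big)$ have inner product $v_i^\top x$. Cauchy-Schwarz and Eq. (1) therefore give

$$\lambda\|x-y\|^2+(v_i^\top y)^2\ \ge\ \frac{(v_i^\top x)^2}{1+\|v_i\|^2/\lambda}\ \ge\ \gamma\,(v_i^\top x)^2 .\qquad\square$$

### A.2 PROOF OF THEOREM 3.1

*Proof.* Let $D_t=f_{\rm ans}(\mathcal T^\star)-f_{\rm ans}(\mathcal S_t)$. For $t<b$, combine Eqs. (4) and (5) with $\mathcal S=\mathcal S_t$ and $\mathcal T=\mathcal T^\star$, and take expectations using Eq. (3):

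$$\gamma D_t\ \le\sum_{i\in\mathcal T^\star\setminus\mathcal S_t}\big(f_{\rm ans}(\mathcal S_t\cup\{i\})-f_{\rm ans}(\mathcal S_t)\big)\ \le\ b\,(D_t-D_{t+1}).$$

The second inequality holds because the sum has at most $b$ terms, each at most the greedy gain $D_t-D_{t+1}$, which is nonnegative by Eq. (5). Hence $D_{t+1}\le(1-\gamma/b)D_t$. Since $0\le1-\gamma/b\le e^{-\gamma/b}$ and $D_0=g_{\rm ans}(\mathcal T^\star)\ge g_{\rm ans}(\emptyset)=0$,

$$g_{\rm ans}(\mathcal S_b)=D_0-D_b\ \ge\ \Big(1-\big(1-\tfrac\gamma b\big)^b\Big)D_0\ \ge\ \big(1-e^{-\gamma}\big)\,g_{\rm ans}(\mathcal T^\star).\qquad\square$$
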